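# Small Base Networks for Linear Hypermodels

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear hypermodel with a ReLU base network can approximate any distribution over bounded functions on a finite domain (Dwaracherla et al., 2020). We study how large the base network must be. Consider $K$ inputs, values in $(-B,B)$, tolerance $\epsilon$ and a fixed small failure probability, and let $M=\lceil B/\epsilon\rceil^K$. We construct one constant-depth architecture with $O(M/\log^2M)$ parameters that serves every target distribution. It stores the target in correlations between weights. No bounded-depth generator network or network with independent Gaussian weights can match it: for these, we show that the optimal size is $\Theta(M/\log M)$. Our construction is optimal among hypermodels with bounded total correlation per weight. It is within a factor $O(\log M)$ of optimal among all linear hypermodels on bounded-depth networks, whatever their index dimension. The lower bounds rest on an index reduction theorem that holds for arbitrary base models.

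## 1 Introduction

An agent that explores by Thompson sampling draws a plausible reward function and acts greedily for it (Thompson, 1933). When rewards are modeled by a neural network, the agent needs a way to draw networks at random. A *hypermodel* provides one by mapping a random index to the parameters of a *base model*. In a *linear hypermodel*, this map is affine and the index is Gaussian.

Dwaracherla et al. (2020, Theorem 1) proved that linear hypermodels are universal on finite domains. Their hypermodel copies a $K$-dimensional index into $K$ parameters and holds the others constant. The base network, which depends on the target and has no stated size bound, approximates a transport map. It is therefore in effect a generator network, and the matrix of the hypermodel plays no part. We ask what that matrix can contribute.

With $M=\lceil B/\epsilon\rceil^K$, we answer three questions.

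**Q: How small can the base network be?**
**A: Order $M/\log^2M$ parameters suffice.** The depth is an absolute constant, and the architecture does not depend on the target.

**Q: Is a large index needed?**
**A: No.** For any base model, an index on a sphere of dimension $O(\log^2m)$ approximately reproduces the distribution of any given $m$-valued quantity.

**Q: Are correlated weights needed?**
**A: Yes.** At bounded depth, independent weights require order $M/\log M$ parameters. No covariance matrix brings this below order $M/\log^3M$.

The closest quantitative results concern generator networks. Bailey and Telgarsky (2018) and Perekrestenko et al. (2021) generate high-dimensional distributions from low-dimensional noise. Yang et al. (2022) treat general targets with scalar noise. Their construction for discrete measures gives a base network with $O(KM)$ parameters in our setting. Foong et al. (2020), Farquhar et al. (2020) and Sharma et al. (2023) give qualitative universality results for mean-field and partially stochastic networks. If depth may grow, bit extraction reduces parameter counts in function approximation (Yarotsky, 2018). Zhang (2026) obtains sharp rates of this kind for networks whose weights are an affine function of a deterministic latent code. Our constructions keep the depth constant, while our lower bound applies at every depth. A lower bound for generators that separates a packing of targets by a common list of tests appears in arXiv:2612.36284. Our argument also uses packing and counting, but must in addition handle an arbitrary covariance matrix. We credit other techniques where they are used.

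## 2 Base Networks and Hypermodels

Let $\mathcal X\subset\mathbb R^{N_x}$ have $K$ elements, and let $L_\infty(\mathcal X,B)$ be the set of functions $f:\mathcal X\to\mathbb R$ with $\|f\|_\infty<B$. We assume $0<\epsilon<B$, since otherwise the zero function suffices, and set
$$Q=\lceil B/\epsilon\rceil\ge2,\qquad M=Q^K .$$
Logarithms are natural, $\sigma(y)=\max\{y,0\}$, and $\mathrm{TV}$ denotes total variation distance.

### 2.1 Base Networks

An *architecture* is a directed acyclic graph whose sources are the $N_x$ input nodes and whose only sink is the output node. Every non-input node forms an affine function of its predecessors, and hidden nodes then apply $\sigma$. The vector $\theta$ lists all edge weights and biases, and $f_\theta$ is the resulting function. The *size* $N_\theta$ is the length of $\theta$. The *depth* is the largest number of hidden nodes on a path.

### 2.2 Linear Hypermodels

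A linear hypermodel is a map $g(z)=a+Az\in\mathbb R^{N_\theta}$ with index $z\sim N(0,I_{N_z})$. Let $\Sigma$ be the correlation matrix of $g(z)$, with each constant coordinate given the corresponding row and column of the identity. The *total correlation* of the hypermodel is
$$-\tfrac12\log\det\Sigma=\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)\in[0,\infty].$$
It vanishes exactly when the weights are independent. It is $O(N_\theta)$ whenever the eigenvalues of $\Sigma$ are bounded away from zero.

### 2.3 Representation

We use the criterion of Dwaracherla et al. (2020). A base network and hypermodel *$(\epsilon,\delta)$-represent* a probability measure $\mu$ on $L_\infty(\mathcal X,B)$ if there is a measurable map $H$ with $H(z)\sim\mu$ and
$$\mathbb P\big(\|f_{g(z)}-H(z)\|_\infty\le\epsilon\big)\ge1-\delta .$$

## 3 How Small Can the Base Network Be?

Our main result bounds the size of an architecture that is fixed before the target is chosen.

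**Theorem 1.** *There are absolute constants $C$ and $L_0$ such that the following hold for all $\mathcal X$, $0<\epsilon<B$ and $0<\delta\le1/2$.*

*(a) There is an architecture of depth at most $L_0$ and size*
$$N_\theta\le N_x+C\log^3(1/\delta)\,\frac{M}{\log^2M}$$
*on which every probability measure on $L_\infty(\mathcal X,B)$ is $(\epsilon,\delta)$-represented by a linear hypermodel of total correlation at most $N_\theta$.*

*(b) There is an architecture of depth at most $L_0$ and size*
$$N_\theta\le N_x+C\log(1/\delta)\,\frac{M}{\log M}$$
*on which every such measure is $(\epsilon,\delta)$-represented by a hypermodel $g(z)=[z,\nu^\top]^\top$ with a scalar index $z$ and a constant vector $\nu$.*

The proof is in Appendix A. Adding $K-1$ idle index coordinates to (b) recovers the theorem of Dwaracherla et al. (2020). Part (b) stores order $\log M$ bits in each constant weight and reads them with a shared table, a device familiar from superlinear lower bounds on VC dimension (Maass, 1994).

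Part (a) uses a different mechanism. Each possible output is associated with the rare event that two particular Gaussian weights both exceed a threshold $t$, where $t^2\approx\log M$. A small correlation $\rho$ between them multiplies the probability of this event by roughly $e^{\rho t^2}$. Correlations of order $1/\log M$ therefore change output probabilities by constant factors. A single weight can have correlations of this size with order $\log^2M$ independent weights, so it can control that many output probabilities.

The saving is in the base network, which is what an agent evaluates at each action after drawing an index. The description of the target moves into the matrix $A$, which has $O(M\log(1/\delta))$ nonzero entries.

## 4 Is a Large Index Needed?

A covariance matrix has order $N_\theta^2$ entries. Counting parameters thus leaves open whether a bounded-depth network of size about $\sqrt M$ could be universal. The next result shows that most of this freedom cannot be used.

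**Theorem 2.** *Let $g(z)=a+Az$ be a linear hypermodel, let $F:\mathbb R^{N_\theta}\to\{1,\dots,m\}$ be measurable, and let $p$ be the law of $F(g(z))$. Let $G\in\mathbb R^{N_z\times T}$ have independent $N(0,1)$ entries, and let $u$ be independent of $G$ and uniform on the unit sphere of $\mathbb R^T$. If $p_G$ is the law of $F(a+AGu)$ given $G$, then*
$$\mathbb E\,\mathrm{TV}(p_G,p)\le\frac{12(1+\log m)}{\sqrt T}.$$

The proof is in Appendix B. The map $u\mapsto a+AGu$ is again affine and uses the same base model, now with a spherical index. No regularity of the base model is required. For example, let $F(\theta)$ be the greedy action for $f_\theta$. Then some matrix $G$ with $O(\delta^{-2}(1+\log K)^2)$ columns reproduces the action distribution of one step of Thompson sampling to within $\delta$.

The substitution $z=Gu$ is due to Ghazi et al. (2018), who used it to preserve correlations between low-degree polynomials. Klartag and Regev (2011) used hypercontractivity to show that random subspaces of high dimension sample subsets of the sphere well. Our proof combines these ideas to obtain the logarithmic dependence on $m$ needed below.

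## 5 Are Correlated Weights Needed?

The following lower bound allows both the architecture and the index dimension to depend on the target. It puts no restriction on the magnitude or precision of the weights.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\delta\le1/8$, let $N,L\ge1$ be integers, and let $\tau\in[0,\infty]$. Suppose that every probability measure on $L_\infty(\mathcal X,B)$ is $(\epsilon,\delta)$-represented by some network of size at most $N$ and depth at most $L$, with a linear hypermodel of total correlation at most $\tau$. Then*
$$cM\le NL\log M+\min\{\tau,\;NL\log M\}\,\log^2M .$$

The proof is in Appendix C. To compare Theorems 1 and 3, fix $\delta\le1/8$ and a depth bound $L\ge L_0$, and suppose that $N_x\le M/\log^2M$. The least size that suffices for all targets then obeys the following bounds, with constants independent of $K$, $B$ and $\epsilon$.

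| Linear hypermodels allowed | Lower bound | Upper bound |
|---|---|---|
| Independent weights, including the form $[z^\top,\nu^\top]^\top$ | $\Omega(M/\log M)$ | $O(M/\log M)$ |
| Total correlation at most $N_\theta$ | $\Omega(M/\log^2M)$ | $O(M/\log^2M)$ |
| All | $\Omega(M/\log^3M)$ | $O(M/\log^2M)$ |

For $\delta<1/8$, the first lower bound also covers ReLU generators with constant weights, $K$ outputs and Gaussian noise of any dimension. Indeed, each noise coordinate that is used can be supplied by an independent random bias, with arbitrarily small failure probability, as in Appendix A.1. Clipping the outputs and selecting the one indexed by $x\in\{1,\dots,K\}$ costs $O(K)$ parameters. Thus the network in Theorem 1(a) is smaller, by a factor of order $\log M$, than any universal generator of bounded depth.

Theorem 3 also bears on the comparison with hypernetworks. Since depth is at most size, universality of linear hypermodels requires $N=\Omega(\sqrt{M/\log^3M})$ at any depth, which is exponential in $K$. A hypernetwork needs a base network of size only $N_x+O(K)$, because it can sample the $K$ function values itself and output a network that interpolates them.

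## 6 Conclusion

Correlations between weights make a linear hypermodel provably more economical in its base network than a generator, but only by logarithmic factors. At bounded depth, we have found the optimal order of the size for independent weights and for bounded total correlation per weight. One factor of $\log M$ remains open when the correlation matrix may be singular or nearly singular. We have not optimized the dependence on $\delta$. Our results concern representation, and say nothing about whether training finds these hypermodels.

## References

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

V. Dwaracherla, X. Lu, M. Ibrahimi, I. Osband, Z. Wen and B. Van Roy. Hypermodels for exploration. *ICLR*, 2020. arXiv:2006.07464.

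S. Farquhar, L. Smith and Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. *NeurIPS*, 2020.

A. Foong, D. Burt, Y. Li and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *CCC*, 2018. arXiv:1708.03808.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

D. Perekrestenko, L. Eberhard and H. Bölcskei. High-dimensional distribution generation through deep neural networks. arXiv:2107.12466, 2021.

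R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

*Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences.* arXiv:2612.36284, 2026.

M. Sharma, S. Farquhar, E. Nalisnick and T. Rainforth. Do Bayesian neural networks need to be fully stochastic? *AISTATS*, 2023.

W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022. arXiv:2101.12353.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

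## A Construction of the Base Networks

We first build networks that sample a label from $\{0,\dots,M-1\}$, and then turn labels into functions. Throughout the appendices, constants in $O(\cdot)$ are absolute.

### A.1 Circuits

A *circuit* computes real values from its inputs in an absolutely bounded number of rounds, using two operations:

- An affine combination of $k$ earlier values, at cost $k+1$.
- A piecewise affine function of one earlier value, with $k$ breakpoints and possibly with jumps, at cost $k+1$.

In particular, any function on $k$ real numbers, which we call a *table*, costs $O(k)$. The product of a bit $s$ and a value $y\in[0,Y]$, for a constant $Y$, equals $\sigma(y-Y(1-s))$ and costs $O(1)$.

A circuit with random inputs can be simulated, with arbitrarily small failure probability, by a ReLU network of bounded depth and size proportional to its cost. Store each value $y$ as the pair $\sigma(y),\sigma(-y)$. A continuous piecewise affine function with $k$ breakpoints is an affine combination of $O(k+1)$ ReLUs. At a jump $t$, interpolate the values at $t-\gamma$, $t$ and $t+\gamma$. The simulation is exact unless some argument $y$ in the circuit has $0<|y-t|<\gamma$ for a corresponding jump $t$. The probability of this tends to zero as $\gamma\to0$.

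Each Gaussian input $\xi$ is supplied by exactly one random parameter. Make $\xi$ the bias of a node that receives a large constant $b$ from another node. Its output $\sigma(b+\xi)$ equals $b+\xi$ with probability tending to one as $b\to\infty$. The resulting architecture depends only on the layout of the circuit, and not on its coefficients or breakpoints.

### A.2 Sampling a Label

**Theorem 4.** *Let $M\ge2$ and $0<\eta\le1/16$. For each probability vector $p$ on $\{0,\dots,M-1\}$, there are circuits of both the following kinds whose output $J$ satisfies*
$$\sum_m\min\{\mathbb P(J=m),p_m\}\ge1-4\eta .$$

*(a) The inputs are jointly Gaussian, with total correlation at most their number, and the cost is $O(M\log^3(1/\eta)/\log^2M)$.*

*(b) The only input is one $N(0,1)$ variable, and the cost is $O(M\log(1/\eta)/\log M)$.*

*In both cases the layout depends only on $M$ and $\eta$.*

**Proof of Theorem 4.** Let $C_0$ be a sufficiently large absolute constant. A step function of one Gaussian samples $p$ exactly at cost $O(M)$. If $M\le\eta^{-C_0}$, then $\log M\le C_0\log(1/\eta)$, and this proves both parts. We therefore assume $M>\eta^{-C_0}$. In particular, $M$ exceeds any absolute constant we need. Labels above $M-1$, introduced for padding, have mass zero. Let $\Phi$ be the standard Gaussian distribution function and $\bar\Phi=1-\Phi$.

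*Part (a).* Set
$$\Lambda=\log(e+2/\eta),\qquad d=\Big\lfloor\frac{\log^2M}{1600\Lambda^2}\Big\rfloor,\qquad n=2d\lceil M/d^2\rceil .$$
For large $C_0$ we have $1\le d\le\log^2M$ and $2M\le nd\le4M$.

*Step 1: arranging the masses in columns.* Split the labels into $n/2$ groups of $d$ consecutive labels. Replace a group of mass $P$ by $\lceil nP/2\rceil$ copies, and divide the mass of each of its labels equally among the copies. This gives at most $n$ copies, each of mass at most $2/n$. Add copies of mass zero until there are exactly $n$, and call them *columns*.

Let $o_j\ge0$ be the first label of column $j$, and let $q_{ij}$ be the mass in its position $i\in\{0,\dots,d-1\}$. Then
$$\sum_iq_{ij}\le\frac2n,\qquad\sum_{(i,j):\,o_j+i=m}q_{ij}=p_m. \tag{1}$$
Put $\pi_{ij}=q_{ij}+\eta/(nd)$, so that $\sum_{i,j}\pi_{ij}=1+\eta$.

*Step 2: choosing the correlations.* Define $t$ by $\bar\Phi(t)^2=\eta/(nd)$. This number lies in $[M^{-2},M^{-1}]$. The standard tail bounds
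$$\frac{e^{-t^2}}{8\pi t^2}\le\bar\Phi(t)^2\le\frac{e^{-t^2}}{2\pi t^2}\qquad(t\ge1) \tag{2}$$
therefore give $\frac12\log M\le t^2\le2\log M$.

Let $\Psi(\rho)$ be the probability that two standard Gaussians with correlation $\rho\in[0,1)$ both exceed $t$. By the identity of Plackett (1954), $\Psi'(\rho)$ is their joint density at $(t,t)$. Using (2),
$$\Psi'(\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\ge\frac{e^{-t^2}}{2\pi}e^{\rho t^2/2}\ge t^2\Psi(0)e^{\rho t^2/2}.$$
Integrating gives $\Psi(\rho)\ge\Psi(0)e^{\rho t^2/2}$.

Let $r_{ij}=2t^{-2}\log(1+ndq_{ij}/\eta)$. The function $\log^2$ is increasing and concave on $[e,\infty)$, so (1) implies
$$\sum_ir_{ij}^2\le\frac4{t^4}\sum_i\log^2\Big(e+\frac{ndq_{ij}}\eta\Big)\le\frac{4d\Lambda^2}{t^4}\le\frac1{100}.$$
Moreover, $\Psi(0)\le\pi_{ij}=\Psi(0)e^{r_{ij}t^2/2}\le\Psi(r_{ij})$. By continuity there are $\rho_{ij}\in[0,r_{ij}]$ with
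$$\Psi(\rho_{ij})=\pi_{ij},\qquad\sum_i\rho_{ij}^2\le\frac1{100}. \tag{3}$$

*Step 3: the Gaussian inputs.* Split the columns into $n/d$ *blocks* of $d$ columns, and let $k(j)$ be the block of column $j$. Take independent standard Gaussians $U_{ki}$, one for each block and position, and $W_j$, one for each column. Define
$$V_j=\sum_i\rho_{ij}U_{k(j)i}+\Big(1-\sum_i\rho_{ij}^2\Big)^{1/2}W_j .$$
The circuit receives the $2n$ variables $U_{ki}$ and $V_j$. Each is standard Gaussian, and different blocks are independent. By (3), any two distinct variables have correlation at most $1/10$, and
$$\mathbb P(U_{k(j)i}>t,\ V_j>t)=\pi_{ij}.$$

Say that block $k(j)$ *selects* $(i,j)$ if $U_{k(j)i}$ and $V_j$ exceed $t$ and its other variables do not. Let $\hat\pi_{ij}$ be the probability of this event. The sum of three distinct variables has variance at most $3.6$. Hence all three exceed $t$ with probability at most $\exp(-9t^2/7.2)=e^{-5t^2/4}$. By (2) and $\pi_{ij}\ge\bar\Phi(t)^2$,
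$$\frac{2d\,e^{-5t^2/4}}{\pi_{ij}}\le16\pi d\,t^2e^{-t^2/4}\le32\pi M^{-1/8}\log^3M\le\eta$$
for large $C_0$. A union bound over the third variable now gives
$$(1-\eta)\pi_{ij}\le\hat\pi_{ij}\le\pi_{ij}. \tag{4}$$
Let $\beta_k$ be the probability that block $k$ selects some pair. By (1) and (4), $\beta_k\le3d/n\le\eta$ and $\sum_k\beta_k\le1+\eta$.

*Step 4: sampling.* A *trial* is one draw of these Gaussians. It *succeeds* if exactly one block selects a pair. By independence of the blocks, it succeeds with the pair $(i,j)$ with probability
$$s_{ij}=\frac{\Pi\,\hat\pi_{ij}}{1-\beta_{k(j)}},\qquad\text{where}\quad\Pi=\prod_k(1-\beta_k)\ge e^{-2\sum_k\beta_k}\ge e^{-3}.$$
By (4), $(1-\eta)\Pi q_{ij}\le s_{ij}\le\Pi\pi_{ij}/(1-\eta)$. A trial therefore succeeds with probability at least $(1-\eta)e^{-3}\ge e^{-4}$. Given success, it yields $(i,j)$ with probability at least
$$\frac{(1-\eta)^2}{1+\eta}\,q_{ij}\ge(1-3\eta)q_{ij}.$$

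Run $R=\lceil e^4\log(1/\eta)\rceil$ independent trials. Let $J=o_j+i$ for the pair from the first successful trial, and let $J=0$ if none succeeds. All trials fail with probability at most $\eta$. By (1), $\mathbb P(J=m)\ge(1-4\eta)p_m$ for every $m$.

*Step 5: cost and total correlation.* In block $k$, compute the $2d$ indicators of exceeding $t$. Compute the selection bit, which is one when exactly one $U$ and exactly one $V$ exceed $t$. Multiply this bit by the bounded nonnegative value
$$\sum_ii\,\mathbf 1\{U_{ki}>t\}+\sum_{j:\,k(j)=k}o_j\mathbf 1\{V_j>t\}.$$
This costs $O(d)$ per block. The success bit $S_r$ of trial $r$ indicates that its selection bits sum to one. On success, the sum of its block products is its label. The bit $\sigma(S_r-\sum_{r'<r}S_{r'})$ marks the first success. Multiplying each trial's sum by this bit and adding gives $J$.

The number of rounds is bounded, and the layout does not depend on $p$. Since $R\le n$, the cost is
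$$O(Rn+R^2)=O(RM/d)=O\big(M\log^3(1/\eta)/\log^2M\big).$$
The linear map $(U,W)\mapsto(U,V)$ is triangular. Thus the $2Rn$ inputs have total correlation
$$-\frac R2\sum_j\log\Big(1-\sum_i\rho_{ij}^2\Big)\le Rn .$$
This proves (a).

*Part (b).* Now set $d=\lfloor\log M/(2\log(3e/\eta))\rfloor\ge1$ and $D=\lceil d/\eta\rceil$. Call a distribution on $\{0,\dots,d-1\}$ a *type* if its probabilities are multiples of $1/D$. Every distribution on this set is within total variation $d/D\le\eta$ of a type. The number of types is at most
$$\binom{D+d}{d}\le(3e/\eta)^d\le\sqrt M .$$
Number the types from zero. There is a table $\Gamma$ with at most $D\sqrt M=O(M^{2/3})$ entries such that $\Gamma(kD+r)$ has the law of type $k$ when $r$ is uniform on $\{0,\dots,D-1\}$.

Split the labels into $\lceil M/d\rceil$ consecutive groups of size $d$. To each group of positive mass, assign a type within $\eta$ of its conditional distribution. Partition $[0,1)$ into intervals whose lengths are the group masses.

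Suppose first that the input $U$ is uniform on $[0,1)$. Let $o$ and $k$ be the first label and the type of the group whose interval contains $U$. Let $V\in[0,1)$ be the relative position of $U$ in that interval. These are three piecewise affine functions of $U$, each of cost $O(M/d)$. Given the group, $V$ is uniform. Therefore
$$J=o+\Gamma(kD+\lfloor DV\rfloor)$$
has a law within total variation $\eta$ of $p$.

To use a Gaussian input $z$, let $\psi$ interpolate $\Phi$ linearly on a grid of mesh at most $\eta^2$ in $[-1/\eta,1/\eta]$, and be constant outside. This costs $O(\eta^{-3})=O(\sqrt M)$. On each grid interval, the Gaussian density varies by a factor of at most $e^\eta$. So $\psi(z)$ has density at least $e^{-\eta}$ on $(\Phi(-1/\eta),\Phi(1/\eta))$, an interval of length at least $1-\eta^2$. Its law is thus within total variation $2\eta$ of uniform.

Taking $U=\psi(z)$ gives total error at most $3\eta$ and cost $O(M/d+M^{2/3})$, which is of the stated order. Padding with unused breakpoints makes the layout independent of $p$. **q.e.d.**

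### A.3 From Labels to Functions

**Proof of Theorem 1.** Write $\mathcal X=\{x_0,\dots,x_{K-1}\}$. For $m=\sum_km_kQ^k$ with digits $m_k\in\{0,\dots,Q-1\}$, define
$$c_m(x_k)=-B+(2m_k+1)B/Q .$$
These functions are the centers of $M$ cubes of side $2B/Q\le2\epsilon$ that partition $L_\infty(\mathcal X,B)$. Let $p_m$ be the mass that the target $\mu$ gives to cube $m$. Apply Theorem 4 with $\eta=\delta/8$ to obtain $J$.

We next compute $c_m(x)$ from $(m,x)$. Choose a linear functional that is injective on $\mathcal X$. One node with $N_x$ incoming edges and a large bias computes a translate of it, and a table of size $K$ then recovers $k$ from $x_k$.

If $K=1$, then $c_m(x_0)$ is affine in $m$. If $K\ge2$, let $S=Q^{\lceil K/2\rceil}\le M^{2/3}$. The quotient $h=\lfloor m/S\rfloor$ is a step function of $m$ with at most $S$ steps, and the remainder is $l=m-Sh$. The digit $m_k$ is determined by $l$ when $k<\lceil K/2\rceil$, and by $h$ otherwise. Hence
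$$c_m(x_k)=\Gamma_1(kS+l)+\Gamma_2(kS+h)$$
for two tables of size at most $KS$. Apart from the $N_x$ input edges, this decoder costs $O(KM^{2/3})$. This is $O(M/\log^2M)$ because $K\le\log_2M$.

Feed $J$ into the decoder and simulate the circuit as in Appendix A.1, with failure probability at most $\eta$ for all $K$ inputs together. The network has the depth and size claimed. Its random parameters are exactly the Gaussian inputs of the sampler, so its hypermodel has the stated properties.

It remains to construct $H$. The events $E_m=\{z:f_{g(z)}=c_m\text{ on }\mathcal X\}$ are disjoint and satisfy
$$\sum_m\min\{\mathbb P(E_m),p_m\}\ge1-5\eta\ge1-\delta .$$
Gaussian measure has no atoms. We can therefore choose $E_m'\subseteq E_m$ of probability $\min\{\mathbb P(E_m),p_m\}$, and enlarge these sets to a partition $(E_m'')$ of the index space with $\mathbb P(E_m'')=p_m$.

An atomless Borel probability measure on a Euclidean space can be mapped measurably to any Borel probability measure on $\mathbb R^K$. For each $m$ with $p_m>0$, let $H$ map the conditional law of $z$ on $E_m''$ to the conditional law of $\mu$ on cube $m$. Let $H=0$ on the remaining null set. Then $H(z)\sim\mu$, and $\|f_{g(z)}-H(z)\|_\infty\le\epsilon$ on $\bigcup_mE_m'$, which has probability at least $1-\delta$. **q.e.d.**

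## B Reduction of the Index Dimension

We use two standard facts. Let $E\subseteq\mathbb R^{N_z}$ have Gaussian measure $q$. For $\rho\in[-1,1]$, let $S(\rho)$ be the probability that two jointly Gaussian $N(0,I)$ vectors with cross-covariance $\rho I$ both lie in $E$. The Hermite expansion of $\mathbf 1_E$ gives
$$S(\rho)=\sum_{k\ge0}w_k\rho^k,\qquad w_k\ge0,\quad w_0=q^2 .$$
Gaussian hypercontractivity (Nelson, 1973), applied to $\mathbf 1_E$, gives $S(r)\le q^{2/(1+r)}$ for $r\in[0,1]$.

**Proof of Theorem 2.** Fix a value $i$, and let $E=\{z:F(a+Az)=i\}$, $q=p(i)$ and $X=p_G(i)$. For every unit vector $u$, the vector $Gu$ is standard Gaussian. Thus $\mathbb EX=q$, and $X=0$ almost surely if $q=0$. Suppose $q>0$, and put $\lambda=1+\log(1/q)$. We claim that
$$\mathbb E|X-q|\le24q\lambda/\sqrt T. \tag{5}$$
If $\lambda>\sqrt T$, this follows from $\mathbb E|X-q|\le2q$. So assume $\lambda\le\sqrt T$.

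Let $u,u'$ be independent and uniform on the sphere, and let $\rho=u^\top u'$. Given $u$ and $u'$, the vectors $Gu$ and $Gu'$ have cross-covariance $\rho I$. Hence $\mathbb EX^2=\mathbb ES(\rho)$. Since $\mathbb E\rho=0$,
$$\mathrm{Var}(X)\le\mathbb E\sum_{k\ge2}w_k|\rho|^k .$$

Hypercontractivity gives $S(r)\le q^2e^{2\lambda r}$ on $[0,1]$. For $0\le r\le1/\lambda$, it follows that
$$\sum_{k\ge2}w_kr^k\le(\lambda r)^2S(1/\lambda)\le e^2q^2\lambda^2r^2 .$$
For $1/\lambda<r\le1$, the same sum is at most $S(r)\le q^2\lambda^2r^2e^{2\lambda r}$. Combining the two cases,
$$\mathrm{Var}(X)\le2e^2q^2\lambda^2\,\mathbb E\big[\rho^2\cosh(2\lambda\rho)\big].$$

The even moments of $\rho$ are
$$\mathbb E\rho^{2k}=\frac{(2k-1)!!}{T(T+2)\cdots(T+2k-2)},$$
which are at most those of $N(0,1/T)$. Expanding the hyperbolic cosine and comparing term by term,
$$\mathbb E\big[\rho^2\cosh(2\lambda\rho)\big]\le\frac1T\Big(1+\frac{4\lambda^2}T\Big)e^{2\lambda^2/T}\le\frac{5e^2}T .$$
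Thus $\mathrm{Var}(X)\le10e^4q^2\lambda^2/T$, and (5) follows because $\sqrt{10}\,e^2<24$.

Sum (5) over $i$, divide by two, and use $\sum_ip(i)\log(1/p(i))\le\log m$. **q.e.d.**

## C The Lower Bound

We encode a random bit string in the target and show that samples from a reduced hypermodel reveal order $M$ bits about it. We then bound from above the information these samples can carry.

The second step uses the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): if $k\ge P$, then $k$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables take at most $(8e\Delta k/P)^P$ sign vectors in $\{-1,0,1\}^k$. Listing each polynomial $P$ times gives the bound $(8e\Delta k)^P$ for every $k\ge1$. We apply it layer by layer, following Bartlett et al. (1998).

**Proof of Theorem 3.** If $N>M$, the conclusion holds for any $c\le\log2$. Since depth is at most size, we may therefore assume $L\le N\le M$.

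*Step 1: a family of targets.* Since $2\epsilon(Q-1)<2B$, there are $Q$ points in $(-B,B)$ with consecutive gaps greater than $2\epsilon$. Let $h_1,\dots,h_M$ be the functions from $\mathcal X$ to these points. For a given architecture, define the label $F(\theta)$ to be $m$ if $\|f_\theta-h_m\|_\infty\le\epsilon$, and $0$ if there is no such $m$. The gaps ensure that this is well defined.

Let $n=\lfloor M/2\rfloor$. For $b\in\{0,1\}^n$, let $p_b$ be uniform on the labels $\{2i-b_i:1\le i\le n\}$, and let $\mu_b$ be uniform on the corresponding functions. Choose a network and hypermodel that represent $\mu_b$, and write $F_b$ for the label map of that network. Pad its parameter vector to length $N$ with unused constants, which leaves the total correlation unchanged. The parameter vector then has the law of
$$a_b+D_b\Sigma_b^{1/2}\xi,\qquad\xi\sim N(0,I_N),$$
where $D_b$ is the diagonal matrix of standard deviations and $\Sigma_b$ is the correlation matrix. By the definition of representation, the law of its label is within total variation $\delta$ of $p_b$.

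*Step 2: recovering the target from samples.* Set
$$T=\big\lceil384^2(1+\log(M+1))^2\big\rceil=O(\log^2M),\qquad s=256(M+1).$$
Independently draw a uniform $b\in\{0,1\}^n$, a standard Gaussian matrix $G\in\mathbb R^{N\times T}$, and vectors $u_1,\dots,u_s$ uniform on the unit sphere of $\mathbb R^T$. Write $\mathbf u=(u_1,\dots,u_s)$ and define
$$Y=\Sigma_b^{1/2}G,\qquad\theta_r=a_b+D_bYu_r,\qquad Z=\big(F_b(\theta_1),\dots,F_b(\theta_s)\big).$$

Given $b$ and $G$, the entries of $Z$ are independent with a common law. By Theorem 2, the expected distance of this law from $p_b$ is at most $\delta+1/32$. By Cauchy–Schwarz, its expected distance from the empirical distribution $\hat p$ of $Z$ is at most $\frac12\sqrt{(M+1)/s}=1/32$. Therefore
$$\mathbb E\,\mathrm{TV}(\hat p,p_b)\le3/16 .$$

Estimate $b_i$ by choosing whichever of the labels $2i-1$ and $2i$ is more frequent in $Z$, with a fixed rule for ties. A wrong estimate means that these two labels contribute at least $1/n$ to $\|\hat p-p_b\|_1$. The average error probability over $i$ is thus at most $3/8$. Let $I$ denote mutual information, $\mathbb H$ entropy, and $h_{\rm bin}$ the binary entropy function. Independence of the bits, Fano's inequality and concavity of $h_{\rm bin}$ give
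$$I(b;Z)\ge\sum_{i=1}^nI(b_i;Z)\ge n\big(\log2-h_{\rm bin}(3/8)\big)\ge c_1M \tag{6}$$
for an absolute constant $c_1>0$.

*Step 3: counting label sequences.* Fix affine maps $\vartheta_1,\dots,\vartheta_s:\mathbb R^P\to\mathbb R^N$, where $P\ge N$. We claim that, as $v$ ranges over $\mathbb R^P$ and the architecture ranges over those of size at most $N$ and depth at most $L$,
$$\log\#\big\{(F(\vartheta_1(v)),\dots,F(\vartheta_s(v)))\big\}=O(PL\log M). \tag{7}$$

First fix the architecture. Put a hidden node in layer $\ell$ if the largest number of hidden nodes on a path ending at it is $\ell$. Consider a set of $v$ on which the signs of all preactivations in layers below $\ell$ are fixed, for all $r\le s$ and $x\in\mathcal X$. On this set, the at most $sKN$ preactivations in layer $\ell$ are polynomials in $v$ of degree at most $\ell$. Once all hidden signs are fixed, the outputs are polynomials of degree at most $L+1$. The labels are then determined by comparing each of the $sK$ outputs with $2Q$ fixed thresholds.

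Applying Warren's bound at each of these $L+1$ stages, the number of sequences is at most
$$\big[8e(L+1)\,sK(N+2Q)\big]^{P(L+1)}.$$
Here $L,K,N,Q\le M$ and $s=O(M)$. An architecture of size at most $N$ has at most $N$ nodes and at most $N$ edges. With parameters listed in a canonical order, there are therefore at most $N(N^2+1)^N$ architectures. This proves (7).

*Step 4: bounding the information.* Given $\mathbf u$, each $\theta_r$ is a fixed linear function of $(a_b,D_bY)\in\mathbb R^{N(T+1)}$. Since $\mathbf u$ is independent of $b$, (7) gives
$$I(b;Z)\le I(b;Z\mid\mathbf u)\le\mathbb H(Z\mid\mathbf u)=O(NL\log^3M). \tag{8}$$

For a second bound, suppose $\tau<\infty$. Given $b$, the $T$ columns of $Y$ are independent with law $N(0,\Sigma_b)$. Mutual information is at most the average divergence from any fixed reference law, so
$$I(b;Y,\mathbf u)=I(b;Y)\le T\max_b\mathrm{KL}\big(N(0,\Sigma_b)\,\|\,N(0,I)\big)\le T\tau .$$
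Given $Y$ and $\mathbf u$, each $\theta_r$ is a fixed linear function of the $2N$ numbers in $a_b$ and on the diagonal of $D_b$. Applying (7) with $P=2N$,
$$I(b;Z)\le I(b;Y,\mathbf u)+\mathbb H(Z\mid Y,\mathbf u)=O\big(\tau\log^2M+NL\log M\big). \tag{9}$$

Combining (6) with (9) when $\tau\le NL\log M$, and with (8) otherwise, proves the theorem. **q.e.d.**
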